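# Capacity Expansion and Production Planning Without a Horizon Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Barchi's integer program for capacity expansion and production planning is studied over an infinite horizon. There is one product, and all costs are linear and constant apart from discounting. Demand is known exactly. After finitely many periods it follows a seasonal cycle, the demand of each season being a geometric term plus a constant.

For every rational discount factor between 0 and 1, and suitable costs, it is shown that no algorithm can always find an optimal first-period production level. The price of capacity is part of the input. Hence no computable choice of horizon, final inventory or terminal value of capacity makes the finite-horizon algorithms exact.

A single firm is also constructed, with all costs and demands fixed, for which it is undecidable from the initial capacity whether the optimal plan ever expands in a given season. For certain discount factors, including 9/10, its demand can be made to grow exactly geometrically from cycle to cycle. The same question for the linear relaxation is then decidable on the initial capacities used.

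# Chapter I

## I.1 Introduction

Barchi (Barchi 72; see also Barchi et al. 75) gave an exact algorithm for the capacity expansion-production-inventory (CPI) problem over $N$ periods. To represent the life of the firm after period $N$, he proposed a prescribed final inventory and, in the model with scrapping, a terminal value for capacity.

The natural improvement would be a rule for choosing $N$ and these terminal data so that today's decision is correct for a firm that never closes. This paper shows that no computable rule of this kind exists, even when all future demand is given by a simple formula. The construction uses no set-up costs, economies of scale, uncertainty or changing prices.

## I.2 Problem Formulation

Let $x_t$, $v_t$ and $w_t$ be production, closing inventory and capacity added in period $t$. The unit costs $p,h,c,m$ of production, holding, construction and maintenance are positive rationals. The discount factor $\beta\in(0,1)$ is rational. Initial capacity is an integer $w_0$, and $v_0=0$.

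$$\text{P:}\qquad \min Z=\sum_{t\ge1}\beta^t\,(px_t+hv_t+cw_t+mW_t)$$

s.t.

$$x_t\le W_t=w_0+w_1+\dots+w_t,\qquad x_t+v_{t-1}-v_t=d_t,$$

$$x_t,\ v_t,\ w_t\ge0\ \text{ and INTEGER.}$$

Dropping integrality gives the *relaxation*. Demands are non-negative integers. The first $N_0$ are listed, and the others are given by

$$d_{N_0+nP+i}=\alpha_i g^n+b_i\qquad n\ge0,\quad i=1,\dots,P. \tag{1.1}$$

Here $\alpha_i,b_i$ and $g\ge2$ are integers, and $g\beta^P<1$, so the optimal cost is finite. The index $i$ is the *season*.

## I.3 Related Literature

The approximation of infinite problems by finite ones is the subject of horizon theory. Bean and Smith give conditions under which the first decision eventually stabilizes (Bean-Smith 84), and a procedure for choosing a horizon in capacity expansion with finitely many facility sizes (Bean-Smith 85). Lortz et al. (Lortz et al. 15) characterize the problems in which an optimal first decision can be detected from a finite forecast. For convex production planning with no capacity decision, a sufficient horizon is known in closed form (Smith-Zhang 98). The obstacle found here is of a different kind from a lack of forecasts, since the algorithm is given the whole future.

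Optimal paths of discounted concave programs can be chaotic (Boldrin-Montrucchio 86), as can those of dynamic linear programs (Nishimura-Yano 96). These are the closest earlier examples. They design the objective or the technology to produce the dynamics. Here the technology is Barchi's, and the conclusion is undecidability.

Storing a machine configuration in digits and updating it by piecewise affine maps is an idea from (Moore 90) and (Koiran et al. 94). Briański et al. (Briański et al. 25) similarly pass a truth assignment along a chain of constraints to prove path-like integer programs NP-hard. Two further steps are needed here. The maps must be produced by cost minimization in P. The outcome of the computation must then be carried back to period 1, against the discounting.

## I.4 Plan of the Work

Chapter II shows that widely spaced orders make optimal capacity follow the recursion $U\mapsto\max(U,T-2U)$. Chapter III makes this recursion run two computations side by side. Chapter IV proves the main results, Theorems 4.1 and 4.2. In the second, the costs of the two computations cancel exactly unless they halt.

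# Chapter II

## II.1 Cost Assumptions

Let $a$ be the least positive integer such that

$$\sigma:=\beta+\beta^2+\dots+\beta^{3a-1}\le a,$$

and put $L=3a$. Then $a-1<\sigma<a$. The left inequality follows from minimality. The right one is strict because a monic integer polynomial has no rational root in $(0,1)$. For example, $a=1$ for $\beta=1/2$, and $a=9$ for $\beta=9/10$.

Define

$$K=c+\frac m{1-\beta},\qquad H=p+\frac h{1-\beta},\qquad e_i=H(\beta^{-i}-1),\qquad \bar e=e_{L-1}.$$

A unit of capacity bought in period $t$ costs $\beta^tK$, including all future maintenance. A unit of product made in period $t-i$ and delivered in period $t$ costs $\beta^t(p+e_i)$. Put

$$c_0=\beta^{a-1}\sum_{i=0}^{a-1}(\bar e-e_i)-\frac m{1-\beta}.$$

**Standing assumption.** The numbers $\beta,p,h,m$ are fixed and $c_0\ge0$. For any $\beta,p,h$, this holds when $m$ is small enough.

Finally, let

$$\gamma=\sum_{i=0}^{L-1}(\bar e-e_i),\qquad \varphi(i)=K\beta^{-i}-\sum_{l=0}^{i}(\bar e-e_l)^+,\qquad \kappa=\varphi(a-1)=\beta^{1-a}(c-c_0).$$

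Note that $\gamma>0$ does not depend on $c$.

**Lemma 2.1** There is a rational $c_1>c_0$ such that, for $c_0<c<c_1$,

$$0<\kappa<e_L-\bar e,\qquad \varphi(i)-\kappa>\kappa\,(i+1-a)^+\quad\text{for all } i\ne a-1. \tag{2.1}$$

Proof: The differences $\varphi(i)-\varphi(i-1)=K(1-\beta)\beta^{-i}-(\bar e-e_i)^+$ increase with $i$. The second condition therefore follows once $\varphi(a)>2\kappa$ and, if $a\ge2$, $\varphi(a-2)>\kappa$. At $c=c_0$ we have $\kappa=0$, and summing geometric series gives

$$\varphi(a)=H(1-\beta)\beta^{-L}(a-\sigma)>0,\qquad \varphi(a-2)=H(1-\beta)\beta^{1-L}(\sigma+1-a)>0.$$

Continuity in $c$ completes the proof. QED

From now on $c_0<c<c_1$. For example, with $\beta=1/2$ and $(p,h,m)=(5,1,3)$ one may take $(c_0,c_1)=(15,43)$. This includes the unit costs of Barchi's test problem 9, where $c=30$.

## II.2 Transformation of P

Suppose demand consists of positive integer *orders* $D_j$ in periods $t_1<t_2<\cdots$ and is zero otherwise. Put $t_0=0$, and assume $t_j-t_{j-1}\ge L$ and $w_0\ge a$. *Block* $j$ consists of the periods $t_{j-1}<t\le t_j$. Write $U_j=W_{t_j}$ and $U_0=w_0$.

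Assign production to orders first in, first out, which gives the transportation form of the problem (Bowman 56). Every unit is assigned, since total demand is infinite. For a fixed $j$, say that period $t_j-i$ has *lag* $i$. Let $\hat x_i$ be the amount made at lag $i$ for order $j$. For lags within the block, let $\hat w_i$ be the purchase and $\hat W_i$ the capacity. Then

$$Z=Z_0+\sum_{j\ge1}\beta^{t_j}C_j,\qquad C_j=\sum_iK\beta^{-i}\hat w_i+\sum_ie_i\hat x_i,$$

where $Z_0$ is the same for all plans.

Define the *threshold* $T_j=\lceil D_j/a\rceil$ for P, and $T_j=D_j/a$ for the relaxation. Let

$$F_j(U)=\max(U,\ T_j-2U).$$

For $U'\ge F_j(U)$, the *standard block* from $U$ to $U'$ buys $U'-U$ units at lag $a-1$ and makes the order as late as possible. Its last $L$ periods have total capacity $aU'+2aU\ge D_j$, so it is feasible. Call it *full* if

$$aU'+2aU-D_j\le U, \tag{2.2}$$

that is, if it works at capacity at lags $0,\dots,L-2$.

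**Lemma 2.2** For any plan of P or of its relaxation, write $U=U_{j-1}$ and $U'=U_j$.

(a) $C_j\ge \bar eD_j-(\gamma+\kappa)U+\kappa\max(U',F_j(U))$. Equality holds exactly for full standard blocks.

(b) If $0\le\pi\le\bar e$ and $\gamma_\pi=\sum_i(\pi-e_i)^+$, then $C_j\ge\pi D_j-\gamma_\pi U+\kappa(U'-U)$.

Proof: Substituting $\sum_i\hat x_i=D_j$ and $\hat W_i=U+\sum_{l\ge i}\hat w_l$ gives

$$C_j=\bar eD_j-\gamma U+\kappa(U'-U)+\Pi,$$

$$\Pi=\sum_i(\varphi(i)-\kappa)\hat w_i+\sum_{i\ge L}(e_i-\bar e)\hat x_i+\sum_{i<L}(\bar e-e_i)(\hat W_i-\hat x_i).$$

All terms of $\Pi$ are non-negative, and $\Pi=0$ exactly for a full standard block. This proves (a) when $U'\ge F_j(U)$.

Suppose $U'<F_j(U)$, so that $F_j(U)=T_j-2U$. The shortfall $D_j-aU'-2aU$ is at least $F_j(U)-U'$. Indeed, it equals $a(F_j(U)-U')$ in the relaxation, and it is at least $a(F_j(U)-U'-1)+1$ in P. On the other hand, $D_j\le\sum_{i<L}\hat W_i+\sum_{i\ge L}\hat x_i$ gives

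$$D_j-aU'-2aU\le\sum_{i\ge a}(i+1-a)\hat w_i+\sum_{i\ge L}\hat x_i .$$

By (2.1), $\Pi>\kappa(F_j(U)-U')$. This completes (a).

For (b), use $\sum_ie_i\hat x_i\ge\pi D_j-\sum_{i<L}(\pi-e_i)^+\hat W_i$ and substitute for $\hat W_i$. The resulting coefficient of $\hat w_i$ is at least $\varphi(i)\ge\kappa$. QED

## II.3 Properties of Optimal Plans

**Theorem 2.1** Let $j_0\ge0$. Suppose that $\sum_j\beta^{t_j}D_j<\infty$, that $t_{j+1}-t_j=G$ for all $j>j_0$, and that $\delta=\beta^G$ satisfies

$$\delta(\gamma+3\kappa)<\kappa. \tag{2.3}$$

Given $U_{j_0}$, the sum $\sum_{j>j_0}\beta^{t_j}C_j$ is minimized uniquely by the standard blocks with $U_j=F_j(U_{j-1})$. This holds for P and for its relaxation.

Proof: Mark the proposed blocks with a star. Their total cost is finite, since block $j$ buys at most $D_j$ units. Take any plan of finite cost and put $E_j=U_j-U_j^*$, so that $E_{j_0}=0$. We claim that

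$$C_j-C_j^*\ge\kappa E_j^+-(\gamma+3\kappa)E_{j-1}^+\qquad j>j_0. \tag{2.4}$$

Case 1: $U_j^*>U_{j-1}^*$. The starred block is full, because the left side of (2.2) is $aT_j-D_j<a\le w_0$. Lemma 2.2(a) gives

$$C_j-C_j^*\ge\kappa\max(E_j,-2E_{j-1})-(\gamma+\kappa)E_{j-1}.$$

Use the first argument of the maximum if $E_j\ge0$, and the second otherwise.

Case 2: $U_j^*=U_{j-1}^*$. Let $\pi=e_i$, where $i$ is the largest lag at which the starred block produces. Then $C_j^*=\pi D_j-\gamma_\pi U^*_{j-1}$, and Lemma 2.2(b) gives

$$C_j-C_j^*\ge\kappa(E_j-E_{j-1})-\gamma_\pi E_{j-1}.$$

Here $E_j\ge E_{j-1}$, so $E_j-E_{j-1}\ge E_j^+-E_{j-1}^+$. Also $0\le\gamma_\pi\le\gamma$. This proves (2.4).

Since $m>0$, the series $\sum_j\beta^{t_j}U_j$ converges. Summing (2.4) therefore gives

$$\sum_{j>j_0}\beta^{t_j}(C_j-C_j^*)\ge\big(\kappa-\delta(\gamma+3\kappa)\big)\sum_{j>j_0}\beta^{t_j}E_j^+\ge0.$$

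If the left side is zero, then every $E_j\le0$, and (2.4) forces $C_j=C_j^*$ for all $j>j_0$. Assume inductively that $E_{j-1}=0$. In Case 1, equality holds in Lemma 2.2(a), so the block is the starred one. In Case 2 nothing is bought, and latest production is the unique cheapest schedule. QED

# Chapter III

## III.1 Queue Machines

A *machine* in this chapter has states $1,\dots,k$ and a queue of bits. In state $q$ it removes the first bit $s$, enters a state $q'$, and appends the two bits $s',0$. The pair $(q',s')$ is a function of $(q,s)$. The queue thus grows by one bit per step.

**Lemma 3.1** From a Turing machine one can construct such a machine, together with a computable coding of inputs as queues of length at least 2, with the following properties. State 1 is reached exactly on accepted inputs, and state 2 exactly on rejected inputs. In these two states, $q'=q$ and $s'=0$.

Proof: Start from the classical simulation by a queue over a finite alphabet. The tape and an end marker are kept in the queue, which is rotated once per Turing step while a bounded number of cells are held in the finite control. Each move removes one letter and appends at most two, and the queue never empties.

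Code the letters by binary words of a common length $l$, each beginning with 1. Follow every bit in the queue by a padding zero, which is discarded on reading. Skip any other zeros between code words.

When a code word has been read, place the at most $2l$ bits to be appended in a buffer in the finite control. Write them one per step, and write $s'=0$ when the buffer is empty. Reading the next code word takes at least $2l$ steps, so the buffer empties in time. QED

## III.2 One Step of a Machine

For $u<u'$, the *hop* $u\to u'$ is the map

$$U\mapsto\max(U,\ u'+2u-2U).$$

It is a map $F_j$ with threshold $u'+2u$. Its *pivot* is $u+(u'-u)/3$. Points at or above the pivot are fixed, and a point $u+\varepsilon$ below the pivot moves to $u'-2\varepsilon$. Every such map is 2-Lipschitz.

Let $a_0$ be the largest odd divisor of $a$, and put $\psi=1-1/a_0$. Take $g=2^{r+2}$, where $r\ge4$ is even and $g\equiv1\pmod{a_0}$. Such $g$ can be chosen arbitrarily large.

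Let the initial queue have length $\ell\ge2$. Put $\xi_q=2^{q+5}$ and $S=g^{\ell+n}/16$. If after $n$ steps the state is $q$ and the queue is $s_1\dots s_{\ell+n}$, code this configuration by

$$X_n=-(\xi_q+4+4s_1)S-\tau,\qquad \tau=4S\sum_{i\ge2}s_ig^{1-i}.$$

This is an integer multiple of $g/4=2^r$.

For each pair $(q,s)$, with response $(q',s')$, define

$$z=4(\xi_{q'}+4)S/g+s',$$

$$u=-(\xi_q+4+4s)S,\qquad u'=u+S-s'\psi(g^n-1),\qquad u''=-\xi_qS-z. \tag{3.1}$$

The ratios of $\tau$, $z$ and $g^n$ to $S$ are $O(1/g)$, uniformly in $n$ and $\ell$. Fix $g$ so large that each is at most $1/100$.

*List $n$* consists of $5k$ hops. For $q=k,k-1,\dots,1$ in turn, it contains:

1. the hops $u\to u'$ and $u'\to u''$ for $(q,1)$;
2. the hops $u\to u'$ and $u'\to u''$ for $(q,0)$;
3. the hop $-\xi_qS\to0$.

**Lemma 3.2** List $n$ maps $X_n$ to $-8X_{n+1}/g^2$. The point is moved only by the two hops for the current pair $(q,s_1)$ and by the fifth hop for $q$.

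Each threshold is an integer of the form $\alpha g^n+b$. Here $\alpha$ and $b$ do not depend on $n$, $a_0\alpha$ is an integer, and $b\in\{0,\psi,2\psi-1\}$.

Proof: Measure positions from $-\xi_qS$ in units of $S$, and first neglect $\tau$, $z$ and $g^n$. The five hops for $q$ have the following starting points and pivots.

| Hop | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Start | $-8$ | $-7$ | $-4$ | $-3$ | $0$ |
| Pivot | $-23/3$ | $-14/3$ | $-11/3$ | $-2$ | $\xi_q/3$ |

The first hop for $q-1$ starts at $\xi_q/2-8>\xi_q/3+1$. Thus starting points and pivots alternate in increasing order through the whole list, at distances of at least $1/3$. The final destination lies above all pivots by more than $1/3$.

The neglected terms shift a pivot by at most $1/100$. They shift the points in the following chain by at most $1/10$. Hence exactly the three stated hops act, and they give

$$u-\tau\ \mapsto\ u'+2\tau\ \mapsto\ u''-4\tau\ \mapsto\ 2z+8\tau .$$

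By the definition of the code,

$$X_{n+1}=-(\xi_{q'}+4)gS-g^2\tau-s'g^2/4=-\frac{g^2}{8}(2z+8\tau).$$

The form of the thresholds is read from (3.1). Both $S$ and $4S/g$ are integer multiples of $g^n$, and $a_0$ divides $g^n-1$. QED

Put $J=5k+r+1$. Define the *trace* $y_0,y_1,\dots$ of the computation by $y_0=X_0$ and the following rule. From $y_{2Jn}=X_n$, obtain the next $2J$ terms by:

1. applying the $5k$ hops of list $n$;
2. multiplying by $-2$ a total of $r+1$ times;
3. repeating the current value $J-r$ times;
4. multiplying by $-2$ a further $r$ times.

Since $(-2)^{2r+1}=-g^2/8$, this ends at $X_{n+1}$. With $\Gamma=2\xi_kg^{\ell+1}$,

$$|y_j|\le\Gamma g^n\qquad 2Jn\le j\le2J(n+1). \tag{3.2}$$

The pivots of list $n$ lie in $[-\Gamma g^n,0]$.

## III.3 Two Computations Under One Demand Schedule

Take machines $A$ and $B$ with the same states and the same initial configuration, and take positive integers $\lambda_A\le\lambda_B$. Put

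$$R=\sqrt g=2^{r/2+1},\qquad \Lambda=2^{r+4}\lambda_B\Gamma,\qquad \Delta_\nu=\Lambda R^\nu,\qquad O_\nu=MR^\nu,$$

where $M\ge6a\Lambda R$ is an integer.

The hops are arranged in *rounds* $\nu=0,1,\dots$ of $J$ hops each. Machine $A$ is *active* in round $2n$, and $B$ in round $2n+1$. Let $\lambda$ be the multiplier of the active machine. Round $\nu$ has three stages.

**Stage 1.** Apply list $n$ of the active machine, with every endpoint $u$ replaced by $O_\nu+\lambda u$.

**Stage 2.** Apply the hop $O_\nu\to O_\nu+\Delta_\nu+2^{-r}\Delta_{\nu+1}$.

**Stage 3.** Apply the $r$ hops joining the successive points

$$O_\nu+\Delta_\nu,\quad 3O_\nu,\quad 4O_\nu,\quad\dots,\quad(r+1)O_\nu,\quad O_{\nu+1}.$$

*Path $A$* and *path $B$* are the orbits, under this one sequence of hops, of the integers

$$V_A=O_0+\lambda_AX_0,\qquad V_B=O_0+\Delta_0+2^{-r}\lambda_BX_0 .$$

**Lemma 3.3**

(a) There are computable sequences of *origins* $o^A_j$ and $o^B_j$, independent of the transition rules and satisfying $o_{j+2J}=g\,o_j$, with the following property. After $j$ hops, path $A$ is at $o^A_j+\lambda_Ay^A_j$. After $J+j$ hops, path $B$ is at $o^B_{J+j}+\lambda_By^B_j$. During round 0, path $B$ does not depend on the transition rules. Also $o^A_{2Jn}=O_{2n}$.

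(b) The orders $D=aT$ given by the thresholds are positive integers. When equally spaced, they have the form (1.1), with $2J$ orders per cycle.

(c) For these orders, all standard blocks along either path are full.

Proof: At the start of round $\nu$, give the active path the origin $O_\nu$ and the other path the origin $O_\nu+\Delta_\nu$. We follow the round inductively. By (3.2), the asserted deviations from the origins are at most $\Delta_\nu/10$ throughout.

In Stage 1 all pivots lie in $[O_\nu-\Delta_\nu/10,\ O_\nu]$. The inactive path is fixed, and the active one follows Lemma 3.2. Both origins stay in place.

The pivot of Stage 2 lies in $[O_\nu+\Delta_\nu/3,\ O_\nu+\Delta_\nu/2]$. Only the active path and its origin move, and its deviation is multiplied by $-2$. Its origin is now $2^{-r}\Delta_{\nu+1}$ above the other origin.

Each hop of Stage 3 has length at least $O_\nu$, because $R\ge r+2$. Both paths are less than $2\Delta_{\nu+1}\le O_\nu/3$ from its starting point, so both move. The deviations and the difference of the origins are multiplied by $-2$ each time.

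Since $r$ is even, the round ends with the formerly inactive origin at $O_{\nu+1}$ and the other at $O_{\nu+1}+\Delta_{\nu+1}$. The deviations have changed as in the definition of the trace. This proves (a).

All pivots are positive, and $R^\nu$ is $g^n$ or $Rg^n$. So (b) follows from Lemma 3.2.

For (c), the left side of (2.2) is zero when a path moves. A path stays fixed only in Stages 1 and 2. There the left side is $3a$ times its distance from the pivot, which is at most $4a\Delta_\nu$. Its capacity is at least $O_\nu-\Delta_\nu/10\ge5a\Delta_\nu$. QED

# Chapter IV

## IV.1 A Single Undecidable Firm

The standing assumption of section II.1 remains in force.

**Theorem 4.1** Fix a rational $c\in(c_0,c_1)$. There are a demand schedule (1.1) with $N_0=0$ and $|b_i|\le a$, a season $i^*$, and a decidable set $\mathcal W$ of initial capacities with the following properties.

(a) For each $w_0\in\mathcal W$, P and its relaxation have the same unique optimal plan. It is undecidable, given $w_0\in\mathcal W$, whether this plan ever adds capacity in season $i^*$.

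(b) Suppose $a_0\ge3$, as is the case for $\beta=9/10$. Replace every $b_i$ by zero, so that $d_{t+P}=g\,d_t$ for all $t$. Each of the two problems still has a unique optimal plan. The question in (a) remains undecidable on $\mathcal W$ for P, but is decidable on $\mathcal W$ for the relaxation.

Proof: Apply Lemma 3.1 to a universal Turing machine. Use the resulting machine as both $A$ and $B$, with $\ell=2$ and $\lambda_A=\lambda_B=1$. Choose $G\ge L$ so that $\delta=\beta^G$ satisfies (2.3) and $g\delta<1$. Place the orders $D_j=aT_j$ of section III.3 in periods $t_j=jG$. Then $P=2JG$, and $|b_i|\le a$ by Lemma 3.2.

By Theorem 2.1, for every $w_0\ge a$ both problems have the same unique optimal plan, and it follows the hops.

Let $\mathcal W$ consist of the numbers $O_{2n}+X_n$, where $n\ge0$ and $X_n$ codes the initial state with any queue of length $n+2$. Such a number is at least $O_{2n}/2$. Membership can therefore be decided, and the queue recovered, by a finite search.

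If $n\ge1$, every pivot before round $2n$ is at most

$$O_{2n}-\tfrac23O_{2n-1}<O_{2n}-\Delta_{2n}<w_0.$$

So the firm buys nothing before round $2n$. From that round on, the induction of Lemma 3.3 applies, and its capacity runs the machine on the chosen queue.

The last hop of Stage 1 in an even round moves this path exactly when the state is 1. The corresponding purchase falls in season $i^*=5kG-a+1$. This proves (a).

If $a_0\ge3$, the constants $0$, $\psi$ and $2\psi-1$ all lie in $[0,1)$. An integer threshold $\alpha g^n+b$ then equals $\lceil\alpha g^n\rceil$. Replacing the order by $a\alpha g^n$ changes neither the thresholds of P nor, by Theorem 2.1, its optimal purchases.

The thresholds of the relaxation, however, become $\alpha g^n$. In (3.1), this replaces $g^n-1$ by $g^n$ and deletes $s'$ from $z$. The proof of Lemma 3.2 still applies, and the machine now appends $0,0$ at every step. It reads the initial queue and then only zeros. Whether a finite automaton reaches state 1 on such an input is decidable. QED

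In part (b), every 1 written to the queue comes from rounding a purchase up to a whole unit.

## IV.2 The First-Period Decision

**Theorem 4.2** From a Turing machine and an input one can compute a rational $c\in(c_0,c_1)$ and a demand schedule (1.1) such that P, with $w_0=a$, has the following properties.

(a) If the input is accepted, the optimal plan is unique and has $x_1=0$.

(b) If the input is rejected, the optimal plan is unique and has $x_1=a$.

(c) If the computation never halts, there are exactly two optimal plans, one with $x_1=0$ and one with $x_1=a$.

Thus the choice is between leaving the plant idle in period 1 and running it at capacity.

Proof:

**Step 1. Parameters.** Let $A$ be the machine of Lemma 3.1, started on the given input. Let $B$ be the same machine, except that it passes from state 1 to state 2 and from state 2 to state 1. Fix $g$, $J$ and $\Gamma$ for both.

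Choose $G_1\ge L$ and then $G\ge L$ so that $\delta_1=\beta^{G_1}$ and $\delta=\beta^G$ satisfy

$$\delta_1\le\tfrac18,\qquad c_0+2\gamma\delta_1\beta^{a-1}<c_1,\qquad \delta<\tfrac14\delta_1,\qquad g\delta\le\frac1{4\Gamma}.$$

Since $\beta$ is rational, there are positive integers with

$$\lambda_A=\delta^J\lambda_B. \tag{4.1}$$

These determine $\Lambda$. Let $n_1$ be the least odd integer with $2^{n_1+1}\ge2\Lambda$, so that $2^{n_1+1}<8\Lambda$. Put $M=30an_1\Lambda R$. None of these choices depends on $c$, which is fixed in Step 4.

**Step 2. Demand.** Put $t_1=L$, $t_2=L+G_1$, and $t_{j+1}=t_j+G$ for $j\ge2$. All orders are $D_j=aT_j$. Begin with

$$T_1=3a,\qquad T_2=3(a+1).$$

Let plan $A$ have $U_1=a$ and plan $B$ have $U_1=a+1$. Both use standard blocks, with $U_j=F_j(U_{j-1})$ for $j\ge2$. Their first two blocks are full, and their first-period production is $a(a+1-U_1)$. So $x_1=a$ in plan $A$ and $x_1=0$ in plan $B$. Moreover, $U_2^A=a+3$ and $U_2^B=a+1$.

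Next use the $n_1$ hops joining the points

$$a+1,\quad a+1+24\Lambda,\quad\dots,\quad a+1+24(n_1-1)\Lambda,\quad V_B.$$

Each has length at least $24\Lambda$, and the two capacities differ by less than $8\Lambda$. Both therefore move at every hop. Plan $B$ arrives at $V_B$, and plan $A$ at $V_B-2^{n_1+1}$.

Since $0<V_B-V_A<2\Lambda$, the further hop $V_B-2^{n_1+1}\to V_A$ moves plan $A$ to $V_A$ and fixes plan $B$. The block of plan $B$ is full because $24a\Lambda\le V_B$.

After these $n_1+3$ orders, continue with the rounds of section III.3. The demand has the form (1.1), and all blocks of both plans are full.

**Step 3. Cancellation.** By Lemma 3.3(a) and (4.1),

$$\sum_{i\ge0}\delta^i\,(U^A_{2+i}-U^B_{2+i})=\Theta+\Xi,\qquad \Xi=\lambda_A\delta^{n_1+1}\sum_{j\ge0}\delta^j(y_j^A-y_j^B). \tag{4.2}$$

Here $\Theta$ collects the initial orders, the origins, and the deviations of path $B$ before its trace begins. It is a finite sum plus geometric series of ratio $g\delta^{2J}<1$. Hence it is a computable rational number, independent of the transition rules.

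To bound $\Theta$, suppose for a moment that machine $A$ is used in place of $B$. Then $\Xi=0$ and $\Theta$ is unchanged. The first term on the left of (4.2) is 2, and the Lipschitz property bounds term $i$ by $2(2\delta)^i$ in absolute value. Therefore

$$1\le\Theta\le3.$$

Return to the actual machine $B$. If the computation never halts, the two traces agree and $\Xi=0$.

Otherwise, let a state $q\in\{1,2\}$ first be reached after $n$ steps. The traces first differ after the hop $u'\to u''$ of list $n$. By (3.1), at that point

$$y^A_j-y^B_j=4(\xi_{3-q}-\xi_q)S/g.$$

This has absolute value at least $g^n$. It is positive for $q=1$ and negative for $q=2$. By (3.2), all later terms together, divided by $\delta^j$, have absolute value at most

$$2\Gamma g^n\sum_{i\ge1}(g\delta)^i<g^n.$$

Thus $\Xi>0$ on acceptance and $\Xi<0$ on rejection.

**Step 4. The price of capacity.** Set $c=c_0+\beta^{a-1}\kappa$, where

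$$\kappa=\frac{\gamma\delta_1(1-\Theta\delta)}{1-\delta_1(1+\Theta(1-\delta))}.$$

Then $\gamma\delta_1/2\le\kappa\le2\gamma\delta_1$, so $c\in(c_0,c_1)$. Condition (2.3) holds because $\delta\gamma<\kappa/2$ and $3\delta<1/2$. Put

$$\omega_1=\beta^{t_1}\big(\kappa-\delta_1(\gamma+\kappa)\big),\qquad \omega_2=\beta^{t_2}\big(\kappa-\delta(\gamma+\kappa)\big)>0.$$

The formula for $\kappa$ is equivalent to $\omega_1=\Theta\omega_2$. In particular, $\omega_1>0$.

**Step 5. Comparison with all plans.** For an integer $u\ge a$, let $U_1(u)=u$ and $U_j(u)=F_j(U_{j-1}(u))$ for $j\ge2$. Apply Theorem 2.1 with $j_0=1$, and then Lemma 2.2(a) to each block. Every plan with $U_1=u$ costs at least

$$\Phi(u)=Z_1+\omega_1u+\omega_2\sum_{i\ge0}\delta^iU_{2+i}(u),$$

where $Z_1$ is independent of $u$. By the equality conditions in those two results, plan $A$ is the only plan with $U_1=a$ that costs $\Phi(a)$. Likewise, plan $B$ is the only plan with $U_1=a+1$ that costs $\Phi(a+1)$.

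For $u\ge a+1$ we have $U_2(u)=u$. So for $u\ge a+2$ the Lipschitz property gives

$$\Phi(u)-\Phi(a+1)\ge(u-a-1)\Big[\omega_1+\omega_2\Big(1-\frac{2\delta}{1-2\delta}\Big)\Big]>0.$$

Only plans $A$ and $B$ can therefore be optimal. Finally,

$$\Phi(a)-\Phi(a+1)=-\omega_1+\omega_2(\Theta+\Xi)=\omega_2\Xi,$$

and Step 3 gives all three assertions. QED

**Corollary 4.2.1** Any algorithm that terminates on every instance of P and outputs a value of $x_1$ is wrong on some instance with a unique optimal plan. This remains true with $\beta,p,h,m$ fixed as in section II.1. It applies in particular to any algorithm that selects a horizon, a final inventory and a terminal value of capacity, and then solves the finite problem exactly.

Proof: Otherwise Theorem 4.2 would give a decidable set containing all accepting computations and no rejecting one. These two sets are recursively inseparable (Rogers 67). QED

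## IV.3 What a Finite Horizon Can Do

The next lemma is a standard compactness argument of horizon theory (compare Bean-Smith 84). It shows that Corollary 4.2.1 cannot be extended to algorithms that are allowed to run forever on ties.

**Lemma 4.1** The optimal cost of P can be computed to any prescribed accuracy. If the optimal value of $x_1$ is unique, it can be found in finite time, and all optimal $N$-period plans use it for sufficiently large $N$.

Proof: Let $Z(x)$ be the optimal cost subject to $x_1=x$, and let $Z_N(x)$ be the corresponding $N$-period optimum. Then $Z_N(x)$ is non-decreasing in $N$ and at most $Z(x)$.

Since costs are positive, each variable of the $N$-period optima is bounded independently of $N$. A diagonal subsequence converges to a feasible infinite plan of cost at most $\lim Z_N(x)$. Hence $Z_N(x)\uparrow Z(x)$.

Now consider plans which, from some period on, buy and produce exactly $d_t$ in each period. They can be enumerated, and their costs are computable rationals. By discounting, those with $x_1=x$ have infimum cost $Z(x)$. So $Z(x)$ can be approximated from both sides.

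Any feasible cost bounds the candidates for $x_1$, uniformly in $N$. All the assertions follow. QED

For an instance with a unique optimal plan, call the least $N$ from which all finite-horizon optima use the correct $x_1$ its *solution horizon*. It is finite by Lemma 4.1.

**Corollary 4.2.2** No total computable function of the length of the input bounds the solution horizon on the instances with a unique optimal plan.

Proof: Solving the finite problem at such a bound would contradict Corollary 4.2.1. QED

## IV.4 Conclusions

Barchi's exact method for finite horizons cannot be extended to an exact, always terminating method for a continuing firm. He also showed by example that rounding the relaxation can give the wrong expansion schedule. Theorem 4.1(b) shows how wide that difference can be: on the same data, the relaxation runs a finite automaton and the integer program runs a universal machine.

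Demand that falls as well as rises is what makes the construction work. Summation by parts, which is Barchi's overcapacity transformation, gives

$$Z=\text{const}+\sum_{t\ge1}\beta^t\Big[K(1-\beta)^2\sum_{l=1}^t(W_l-d_l)+H(1-\beta)v_t\Big].$$

Both terms in the bracket are non-negative. If demand is non-decreasing and $w_0\le d_1$, the plan $x_t=W_t=d_t$ makes them vanish and is optimal.

The results concern exact optimality. The examples have very long cycles, and the two competing plans of Theorem 4.2 differ very little in cost. Nothing here prevents finding a plan within a prescribed cost tolerance.

## IV.5 Extensions

In Theorem 4.2 the price $c$ depends on the instance, although it can be confined to an arbitrarily short interval above $c_0$. The constants $b_i$ are also used there. Whether the first decision remains uncomputable with $c$ fixed, or with exactly geometric demand, is left open. So is the classification of capacity prices outside $(c_0,c_1)$.
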